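\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HSIC}{\mathrm{HSIC}}
\newcommand{\mHSIC}{m\mathrm{HSIC}}
\newcommand{\mdHSIC}{md\mathrm{HSIC}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Proof of Asymptotic Normality\\ for the Martingale Kernel Independence Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The martingale Hilbert--Schmidt Independence Criterion ($\mHSIC$) of
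Laumann, Liu and Barahona is asymptotically standard normal under
independence, so it can be calibrated without permutations. The existing
argument imports a Berry--Esseen bound for self-normalised martingales
and the analysis of a related two-sample test. It then treats the effect
of empirical centring on the numerator and the denominator separately.
We prove the theorem from two short inequalities. First, empirical
centring changes the vector of summands by at most $5$ in expected
$\ell^1$ norm. Second, the sum of squares of the population-centred
summands has variance at most $6$ times its mean, which grows like
$\log n$. What remains is the central limit theorem for martingales with
uniformly small increments, whose brief proof we include. The same
argument covers the $d$-variable statistic $\mdHSIC$ for every fixed
$d\geq2$, with or without its half-sample split.
\end{abstract}

\section{Introduction}
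\label{sec:intro}

The Hilbert--Schmidt Independence Criterion (HSIC) \citep{gretton2008}
measures the dependence between $X$ and $Y$ through two kernels
$k_X,k_Y$. Let $Z_i=(X_i,Y_i)$, $1\leq i\leq n$, be an i.i.d.\ sample
with Gram matrices $K_X,K_Y$, and let $H:=I_n-\frac1n\one\one^\top$. The
usual estimator averages the products $(HK_XH)_{ij}(HK_YH)_{ij}$ with
equal weights, and its limit law under $H_0:X\indep Y$ depends on the
unknown marginals.

For the two-sample problem, \citet{chatterjee2025} removed this
dependence by keeping the lower triangle and giving row $i$ the weight
$1/i$. \citet{laumann2026} carried the construction over to independence
testing. Their statistic is
\begin{equation}
\eta_n^{\mHSIC}:=\frac{\sum_{i=2}^n u_i}{\bigl(\sum_{i=2}^n u_i^2\bigr)^{1/2}},
\qquad
u_i:=\frac1i\sum_{j<i}(HK_XH)_{ij}\,(HK_YH)_{ij},
\label{eq:eta}
\end{equation}
where we have cancelled a common factor $1/n$ and read $0/0$ as $0$.
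Their main theorem states that
$\eta_n^{\mHSIC}\xrightarrow{d}\mathcal N(0,1)$ under $H_0$. In this
paper we
\begin{enumerate}
\item Give a short, self-contained proof of the \textbf{null limit of
$\mHSIC$} (Theorem~\ref{thm:mhsic}), which is Theorem~3 of
\citet{laumann2026}.
\item Obtain the \textbf{null limit of $\mdHSIC$}
(Theorem~\ref{thm:mdhsic}), their Theorem~6, from the same proof, along
with its version without sample splitting.
\end{enumerate}

As in the original argument, we compare $u_i$ with the martingale
difference $\xi_i$ obtained by centring at the population means. The
simplification has two sources. The first is that under $H_0$ the whole
$X$-sample is independent of the whole $Y$-sample. The first-order
centring errors in each row are therefore orthogonal, however the
empirical means depend on the data, and
$\E\sum_i|u_i-\xi_i|$ is bounded (Lemma~\ref{lem:centring}). This one
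estimate involves no filtration and controls both the numerator and the
denominator. The second is that $\xi_l^2$ is correlated with an earlier
$\xi_i^2$ only through the first $i$ terms of row $l$. One application of
Cauchy--Schwarz then shows that $\sum_i\xi_i^2$ concentrates
(Lemma~\ref{lem:variance}). This identifies the denominator and also
supplies the hypothesis of the martingale central limit theorem (CLT), so
neither the predictable variation nor the theory of self-normalised sums
is needed.

\section{Related Work}
\label{sec:related}

Martingale proofs of normal limits for degenerate quadratic statistics are
classical \citep{hall1984,dejong1987}. For the weights $1/i$,
\citet[Section~3]{chatterjee2025} derive the two-sample null limit from a
theorem on a family of weighted statistics, proved with the Berry--Esseen
bound of \citet{fanshao2018}. \citet{li2026} treat general degenerate
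kernels with four moments and weights $1/(i-1)$. They prove strong laws
for the predictable and optional quadratic variations, and a strong
Gaussian approximation on the time scale $\log n$. Their HSIC example uses
population centring and explicitly leaves empirical centring aside. Thus
the concentration of $\sum_i\xi_i^2$ is known, and
Lemma~\ref{lem:variance} is a short route to it for bounded kernels.
Splitting off the early terms of a later sum, as we do there, is a
standard device in proofs of the almost sure CLT \citep{lacey1990}. The
martingale CLT we use, and its proof, are due to \citet{mcleish1974}.

The closest work is \citet{laumann2026}, from which we take the
statistics, the martingale property of $\xi_i$, and the
expansion~\eqref{eq:expansion}. They obtain the population-centred limit
by reference to the proof of \citet{chatterjee2025}, and handle the split
and unsplit centrings by different arguments. Their stated remainder
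bounds also need sharpening. For example, Step~3 of their Appendix~A
bounds the change in $n^{-2}\sum_i\xi_i^2$ by $O_P(1/n)$, whereas this
quantity is itself only of order $n^{-2}\log n$.
Lemmas~\ref{lem:centring} and~\ref{lem:centring-d} give bounds that
suffice on this scale. Our proofs do not invoke any result of the papers
above.

\section{Background}
\label{sec:background}

All kernels are measurable, positive definite and bounded. Multiplying a
kernel by a positive constant leaves the statistics unchanged, so we
assume throughout that $k(x,x)\leq1/4$.

Let $X_1,X_2,\ldots$ be i.i.d.\ copies of $X$. Write
$\phi(x):=k(\cdot,x)$ for the feature map, $\mu:=\E\phi(X)$ for the mean
embedding, and $\hat\mu$ for the average of $\phi(X_a)$ over a fixed set
of $m$ indices $a$. These vectors have norm at most $1/2$. Define
\[
A_{ij}:=\langle\phi(X_i)-\mu,\,\phi(X_j)-\mu\rangle,\qquad
\hat A_{ij}:=\langle\phi(X_i)-\hat\mu,\,\phi(X_j)-\hat\mu\rangle,\qquad
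\Delta_{ij}:=\hat A_{ij}-A_{ij}.
\]
If $\hat\mu$ uses the full sample, then $m=n$ and $\hat A=HKH$. For
distinct $i,j,j'$,
\begin{equation}
|A_{ij}|\leq1,\qquad
\E[A_{ij}\mid X_i]=0,\qquad
\E[A_{ij}A_{ij'}]=0,\qquad
\E\Delta_{ij}^2\leq\frac1m.
\label{eq:basic}
\end{equation}
The first two facts are immediate, and the third follows by conditioning
on $X_i$. For the last, replacing $\mu$ by $\hat\mu$ in one argument at a
time gives $|\Delta_{ij}|\leq2\|\hat\mu-\mu\|$, and
$\E\|\hat\mu-\mu\|^2=(\E k(X,X)-\|\mu\|^2)/m\leq1/(4m)$.

We use the following special case of the CLT of \citet{mcleish1974}. Its
proof is recalled in Appendix~\ref{app:clt}.

\begin{lemma}[Martingale CLT]
\label{lem:clt}
For each $n$, let $(x_{n,j})_j$ be a finite martingale-difference
sequence with $|x_{n,j}|\leq\varepsilon_n$, for constants
$\varepsilon_n\to0$. If $\sum_jx_{n,j}^2\to1$ in probability, then
$\sum_jx_{n,j}\xrightarrow{d}\mathcal N(0,1)$.
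\end{lemma}

\section{The martingale HSIC}
\label{sec:mhsic}

\subsection{The population-centred statistic}

Form the arrays of Section~\ref{sec:background} for each of $X$ and $Y$,
with $m=n$, and mark them by superscripts. Then
$u_i=\frac1i\sum_{j<i}\hat A^X_{ij}\hat A^Y_{ij}$. Put
\begin{equation}
\Phi_{ij}:=A^X_{ij}A^Y_{ij},\qquad
\xi_i:=\frac1i\sum_{j<i}\Phi_{ij},\qquad
\tau:=\E\Phi_{12}^2,\qquad
s_n^2:=\tau\sum_{i=2}^n\frac{i-1}{i^2}.
\label{eq:xi}
\end{equation}
Under $H_0$, expectations factorise over the two samples.
So~\eqref{eq:basic} shows that $\Phi_{ij}=\Phi(Z_i,Z_j)$ for a symmetric
function $\Phi$ with
\begin{equation}
|\Phi|\leq1,\qquad \E[\Phi_{ij}\mid Z_i]=0\quad(i\neq j).
\label{eq:degenerate}
\end{equation}
The theorem rests on the next two inequalities.

\begin{lemma}[Total centring error]
\label{lem:centring}
Under $H_0$, $\ \E\sum_{i=2}^n|u_i-\xi_i|\leq5$.
\end{lemma}

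\begin{proof}
Expand
\begin{equation}
\hat A^X_{ij}\hat A^Y_{ij}-\Phi_{ij}
=A^X_{ij}\Delta^Y_{ij}+\Delta^X_{ij}A^Y_{ij}+\Delta^X_{ij}\Delta^Y_{ij}.
\label{eq:expansion}
\end{equation}
The arrays $A^X$ and $\Delta^Y$ are independent. By~\eqref{eq:basic}, the
variables $A^X_{ij}\Delta^Y_{ij}$, $j<i$, are therefore orthogonal in
$L^2$, with second moments at most $1/n$. Hence
$\E\bigl|\frac1i\sum_{j<i}A^X_{ij}\Delta^Y_{ij}\bigr|\leq(in)^{-1/2}$.
The second term obeys the same bound, and
$\E|\Delta^X_{ij}\Delta^Y_{ij}|\leq1/n$. Thus
$\E|u_i-\xi_i|\leq2(in)^{-1/2}+1/n$. Sum over $i$, using
$\sum_{i\leq n}i^{-1/2}\leq2\sqrt n$.
\end{proof}

\begin{lemma}[Concentration of the sum of squares]
\label{lem:variance}
For any symmetric $\Phi$ satisfying~\eqref{eq:degenerate}, the sum
$Q_n:=\sum_{i=2}^n\xi_i^2$ has $\E Q_n=s_n^2$ and $\Var Q_n\leq6s_n^2$.
\end{lemma}

\begin{proof}
Given $Z_l$, the variables $\Phi_{lj}$, $j<l$, are i.i.d.\ and centred.
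Since $|\Phi|\leq1$, a sum $R$ of $p$ of them satisfies
\[
\E R^2=p\tau,\qquad
\E R^4=p\,\E\Phi_{12}^4+3p(p-1)\,\E[\Phi_{12}^2\Phi_{13}^2]\leq3p^2\tau.
\]
In particular $\E Q_n=s_n^2$ and $\E\xi_l^4\leq3\tau/l^2$.

For $i<l$, write $l\xi_l=R+R'$ with $R:=\sum_{j\leq i}\Phi_{lj}$ and
$R':=\sum_{i<j<l}\Phi_{lj}$. The sum $R'$ is independent of $\xi_i$, and
has mean zero given $Z_1,\ldots,Z_i,Z_l$. So both $R'^2$ and $RR'$ are
uncorrelated with $\xi_i^2$, and
\[
l^2\Cov(\xi_i^2,\xi_l^2)=\Cov(\xi_i^2,R^2)
\leq\bigl(\E\xi_i^4\;\E R^4\bigr)^{1/2}
\leq\Bigl(\frac{3\tau}{i^2}\cdot3i^2\tau\Bigr)^{1/2}=3\tau.
\]
Thus $\Cov(\xi_i^2,\xi_l^2)\leq3\tau/l^2$ for all $2\leq i\leq l$, and
$\Var Q_n\leq2\sum_{l=2}^n(l-1)\,3\tau/l^2=6s_n^2$.
\end{proof}

\subsection{Null distribution and consistency}

\begin{assumption}
\label{ass:two}
The kernels $k_X,k_Y$ are bounded and $\tau>0$.
\end{assumption}

Assumption~2 of \citet{laumann2026} also asks for a finite fourth moment,
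which is automatic, and for characteristic kernels, which the null limit
does not require.

\begin{theorem}[Null distribution of $\mHSIC$]
\label{thm:mhsic}
If Assumption~\ref{ass:two} holds and $X\indep Y$, then
$\eta_n^{\mHSIC}\xrightarrow{d}\mathcal N(0,1)$ as $n\to\infty$.
\end{theorem}

\begin{proof}
\emph{(i) Sum of squares.} Since $s_n^2\sim\tau\log n\to\infty$,
Lemma~\ref{lem:variance} and Chebyshev's inequality give
$\sum_i\xi_i^2/s_n^2\to1$ in probability.

\emph{(ii) Sum.} By~\eqref{eq:degenerate} and symmetry, the $\xi_i/s_n$
are martingale differences for the filtration
$\sigma(Z_1,\ldots,Z_i)$, and they are bounded by $1/s_n$. By (i) and
Lemma~\ref{lem:clt}, $\sum_i\xi_i/s_n\xrightarrow{d}\mathcal N(0,1)$.

\emph{(iii) Empirical centring.} Passing from $(\xi_i)$ to $(u_i)$
changes both the sum and the Euclidean norm by at most
$\sum_i|u_i-\xi_i|$. This is $o_P(s_n)$ by Lemma~\ref{lem:centring} and
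Markov's inequality. By Slutsky's theorem,
\[
\eta_n^{\mHSIC}=\frac{\sum_i\xi_i/s_n+o_P(1)}{1+o_P(1)}
\xrightarrow{d}\mathcal N(0,1).\qedhere
\]
\end{proof}

\begin{remark}[Consistency]
Suppose instead that $\HSIC(P_{XY})=\E\Phi_{12}>0$, and let
$g(z):=\E\Phi(z,Z_1)$. Conditioning on $Z_i$ gives
$\E|\xi_i-g(Z_i)|\leq2/\sqrt i$, while~\eqref{eq:basic}
and~\eqref{eq:expansion} give $\E|u_i-\xi_i|\leq3/\sqrt n$ without using
$H_0$. By the law of large numbers for $g(Z_i)$, it follows that
$\frac1n\sum_iu_i\to\HSIC(P_{XY})$ in probability. Since $|u_i|\leq1$, the
denominator in~\eqref{eq:eta} is at most $\sqrt n$, so
$\eta_n^{\mHSIC}\to\infty$ in probability.
\end{remark}

\section{The martingale $d$-variable HSIC}
\label{sec:mdhsic}

\subsection{Definition of the split and unsplit statistics}

Now let $Z_i=(X_i^1,\ldots,X_i^d)$, with kernels $k_1,\ldots,k_d$. The
statistic $\mdHSIC$ estimates the mean embeddings from the first
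$m=\lfloor n/2\rfloor$ observations and forms the rows from the other
$N=n-m$. We relabel the latter as $Z_1,\ldots,Z_N$, keeping their order.
The unsplit statistic uses the whole sample for both purposes, so that
$N=m=n$. In both cases $N\leq m+1$.

Let $A^r,\hat A^r,\Delta^r$ be the arrays of
Section~\ref{sec:background} for the $r$-th variable. In either case, set
\[
u_i:=\frac1i\sum_{j<i}\prod_{r=1}^d\hat A^r_{ij},\qquad
\eta_n:=\frac{\sum_{i=2}^Nu_i}{\bigl(\sum_{i=2}^Nu_i^2\bigr)^{1/2}},\qquad
\Phi_{ij}:=\prod_{r=1}^dA^r_{ij},
\]
and define $\xi_i$, $\tau$ and $s_N$ from this $\Phi$ as
in~\eqref{eq:xi}. In the split case, $\eta_n$ is the statistic
$\eta_n^{\mdHSIC}$ of \citet{laumann2026}.

\begin{lemma}[Total centring error, $d$ variables]
\label{lem:centring-d}
If $d\geq2$ and $X^1,\ldots,X^d$ are jointly independent, then in both
cases $\E\sum_{i=2}^N|u_i-\xi_i|\leq2^{d+1}-3$.
\end{lemma}

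\begin{proof}
The difference $\prod_r\hat A^r_{ij}-\Phi_{ij}$ is the sum, over nonempty
$S\subseteq\{1,\ldots,d\}$, of
\[
D^S_{ij}:=\prod_{r\in S}\Delta^r_{ij}\prod_{r\notin S}A^r_{ij}.
\]
Arrays belonging to different variables are independent. If $S$ is a
proper subset, some factor $A^r$ is present, so by~\eqref{eq:basic} the
$D^S_{ij}$, $j<i$, are orthogonal with second moments at most $1/m$. Each
of these $2^d-2$ sets contributes at most
$\sum_{i=2}^{m+1}(im)^{-1/2}\leq2$. The full set has
$\E|D^S_{ij}|\leq m^{-d/2}\leq1/m$, and so contributes at most
$(N-1)/m\leq1$.
\end{proof}

\subsection{Null distribution}

\begin{assumption}
\label{ass:d}
The kernels $k_1,\ldots,k_d$ are bounded and $\tau>0$.
\end{assumption}

This is implied by Assumption~5 of \citet{laumann2026}.

\begin{theorem}[Null distribution of $\mdHSIC$]
\label{thm:mdhsic}
Fix $d\geq2$. If Assumption~\ref{ass:d} holds and $X^1,\ldots,X^d$ are
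jointly independent, then $\eta_n\xrightarrow{d}\mathcal N(0,1)$ as
$n\to\infty$, for both the split and the unsplit statistic.
\end{theorem}

\begin{proof}
Joint independence and~\eqref{eq:basic} give~\eqref{eq:degenerate}. The
proof of Theorem~\ref{thm:mhsic} now applies with $N$ in place of $n$ and
Lemma~\ref{lem:centring-d} in place of Lemma~\ref{lem:centring}.
\end{proof}

\begin{remark}[Varying kernels]
\label{rem:varying}
The constants in the lemmas do not depend on the normalised kernels or on
the data law. Both theorems therefore remain true when these vary with
$n$, provided $\tau\log n\to\infty$.

Lemma~4 of \citet{laumann2026} also allows the kernels of the split
statistic to be tuned on the first half, and uses the rate
$\delta:=2\max_r\|\hat\mu_r-\mu_r\|=O_P(m^{-1/2})$. If this rate holds
and $\tau\log n\to\infty$ in probability, our proof applies conditionally
on the first half. Indeed $|\Delta^r_{ij}|\leq\delta$, so on
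$\{\delta\leq1\}$ the bound of Lemma~\ref{lem:centring-d} becomes
$2^{d+1}\delta\sqrt m+m\delta^2=O_P(1)$. Parts (i) and (ii) hold
conditionally along any subsequence on which $\tau\log n\to\infty$ almost
surely. Every subsequence contains one of these, so they hold
unconditionally by bounded convergence.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The normal limits of $\mHSIC$ and $\mdHSIC$ come from a comparison of two
scales. The weights $1/i$ make the Euclidean norm of the summands
concentrate at $\sqrt{\tau\log n}$, while estimating the means moves the
summands by a bounded total amount. The second fact uses only the
independence of the tested variables, which is why the half-sample split
plays no part in the limit at fixed $d$. We make no claim about growing
$d$, the regime for which \citet{laumann2026} introduced the split, or
about the rate of convergence.

\appendix

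\section{Proof of the martingale central limit theorem}
\label{app:clt}

This is the argument of \citet{mcleish1974}, specialised to
Lemma~\ref{lem:clt}. Write $x_j$ for $x_{n,j}$, and take $n$ large enough
that $\varepsilon_n\leq1$.

\paragraph{Step 1: Stopping.}
Put $y_j:=x_j$ if $\sum_{l<j}x_l^2\leq2$, and $y_j:=0$ otherwise. The
$y_j$ are martingale differences with $\sum_jy_j^2\leq3$. With probability
tending to one, $y_j=x_j$ for all $j$.

\paragraph{Step 2: Characteristic function.}
Fix $t\in\R$ and let $\Pi_n:=\prod_j(1+\iu ty_j)$. Successive conditioning
gives $\E\Pi_n=1$, and $|\Pi_n|^2=\prod_j(1+t^2y_j^2)\leq e^{3t^2}$. Since
$1+\iu v=\exp(\iu v+v^2/2+O(|v|^3))$ as $v\to0$, and
$\sum_j|y_j|^3\leq3\varepsilon_n$,
\[
\Pi_n=\exp\Bigl(\iu t\sum_jx_j+\frac{t^2}{2}+o_P(1)\Bigr).
\]
Thus $\exp(\iu t\sum_jx_j)-e^{-t^2/2}\,\Pi_n$ is uniformly bounded and
tends to zero in probability. Taking expectations gives
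$\E\exp(\iu t\sum_jx_j)\to e^{-t^2/2}$, and L\'evy's continuity theorem
completes the proof.\qed

\end{document}
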